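\documentclass[11pt]{amsart}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\title[Ergodic Risk-sensitive Games: A Short Proof]
{A Short Proof of the Saddle Point Theorem for Ergodic Risk-sensitive Games
for Continuous Time Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of the theorem of Ghosh, Suresh Kumar and Pal that a
zero-sum game for a continuous time Markov chain on a countable state space, with
risk-sensitive ergodic cost, has a value and a stationary saddle point under a
Lyapunov condition and a small cost condition. The Hamilton-Jacobi-Isaacs
equation is solved by monotonicity and compactness alone. The optimality of both
selectors then follows from one inequality, given by Dynkin's formula at a fixed
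time. The proof allows costs four times as large as the original statement does.
\end{abstract}

\maketitle

\noindent
{\it Key words:} Risk-sensitive ergodic cost, zero-sum game, HJI equation,
Lyapunov function, saddle point.

\medskip
\noindent
{\it 2020 Mathematics Subject Classification.} Primary 91A15, Secondary 93E20, 60J27.

\section{Introduction}

This paper gives a new proof of the main theorem of Ghosh, Suresh Kumar and Pal
\cite[Theorem 4.4]{GKP}. That theorem concerns an irreducible controlled chain
with bounded rates and a Lyapunov function $W$ whose drift outside a finite set
$C$ is at most $-2\delta W$. If the running cost satisfies
$\|r\|_\infty<\delta/2$, then the Hamilton-Jacobi-Isaacs (HJI) equation has a
solution $(\rho,\hat\psi)$, the number $\rho$ is the value of the ergodic game,
and the outer selectors form a saddle point. The original proof passes through
finite horizon games, truncated costs, a multiplicative dynamic programming
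principle and the return times of a twisted chain, and it refers to \cite{SP} for
several steps.

The closest later work is that of Ghosh, Golui, Pal and Pradhan \cite{GGPP},
which follows the method of Biswas and Pradhan \cite{BP}. It solves Dirichlet
problems on finite sets, applies a nonlinear Krein-Rutman theorem, and reaches the
whole state space with the help of hitting time estimates. It allows unbounded
rates and costs, which we do not, and for bounded costs it already has the
threshold $\|r\|_\infty<2\delta$ used below. However, its Assumption 2.3 asks for
continuity of the drift of $W$ in the actions, and for a state from which every
other state can be reached in one jump. Neither is assumed in \cite{GKP} or here.

Our proof needs no finite horizon or Dirichlet problem, no spectral theory, no
change of measure and no stopping time. It has two steps. First, we discount the
HJI equation by raising the unknown to a power $\beta<1$, and we normalize the
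solution by its maximum on $C$. Its weighted norm $k$ is then at most $1$, because
$k>1$ would imply $k\le k^\beta$. So we can let $\beta\uparrow1$. Second, the
solution $\hat\psi$ need not be bounded, or bounded away from zero, and this
obstructs the usual verification argument for the two players. The single
inequality \eqref{key} removes both obstructions.

The ingredients have precedents. Discounting by a power is a known device in
discrete time control; see Di Masi and Stettner \cite{DS} and the survey
\cite[Section 2.3]{BB}. A vanishing discount approach to finite risk-sensitive
games is in \cite{CH}. Approximate eigenfunctions are dominated by a Lyapunov
function in \cite[Lemma 2.5]{BP}, by a probabilistic argument. For linear
semigroups, Bansaye, Cloez, Gabriel and Marguet \cite[Lemma 4.1]{BCGM}, building
on work of Champagnat and Villemonais, use a drift inequality to compare the
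growth of two weighted masses, and Lemma \ref{verify} is in the same spirit. Our
contribution is the short argument that combines these ideas for the game.

Section 2 sets up the game and states the three standard facts that we use.
Section 3 contains the proof, and Section 4 has some closing remarks.

\section{Problem Description}

The state space is $S=\{1,2,\dots\}$. For $k=1,2$, player $k$ has a compact metric
action space $U_k$, and $V_k$ is the compact convex set of probability measures on
$U_k$ with the weak topology. Put $U=U_1\times U_2$ and $V=V_1\times V_2$. The
rates $\bar\pi_{ij}:U\to\mathbb R$ and the running cost
$\bar r:S\times U\to\mathbb R$ satisfy the standing assumptions of \cite{GKP}:
\begin{itemize}
\item each $\bar\pi_{ij}$ is continuous, $\bar\pi_{ij}\ge0$ for $j\ne i$, and
$\sum_j\bar\pi_{ij}=0$;
\item there is $M\in(0,\infty)$ with $-\bar\pi_{ii}\le M$ for all $i$;
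\item $\bar r$ is continuous, bounded and nonnegative.
\end{itemize}
For $v=(v_1,v_2)\in V$, let $\pi_{ij}(v)$ and $r(i,v)$ be the integrals of
$\bar\pi_{ij}$ and $\bar r(i,\cdot)$ against $v_1\otimes v_2$. They are continuous
on $V$ and affine in each of $v_1,v_2$. We write
\[
\Pi_vf(i)=\sum_{j\in S}\pi_{ij}(v)f(j),\qquad
L_vf(i)=\Pi_vf(i)+r(i,v)f(i).
\]

A Markov strategy of player $k$ is a measurable map
$v_k:[0,\infty)\times S\to V_k$. It is stationary if it does not depend on time.
Let $\mathcal M_k$ be the set of Markov strategies. Under a pair
$(v_1,v_2)\in\mathcal M_1\times\mathcal M_2$, with $v(t,j)=(v_1(t,j),v_2(t,j))$,
the chain $Y(\cdot)$ jumps from $j$ to $l\ne j$ at time $t$ at rate
$\pi_{jl}(v(t,j))$. It does not explode, since the rates are bounded. Expectation
with $Y(0)=i$ is denoted by $E_i^{v_1,v_2}$.

\subsection{Ergodic Cost Criterion}
Player 1 minimizes, and player 2 maximizes,
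\[
\rho^{v_1,v_2}(i)=\limsup_{T\to\infty}\frac1T\ln E_i^{v_1,v_2}[Z(T)],
\qquad Z(T)=e^{\int_0^Tr(Y(t),v(t,Y(t)))\,dt}.
\]
As in \cite[Section 4]{GKP}, the risk-sensitive parameter is taken to be $1$. The
game has value $\rho$ if
\begin{equation}\label{value}
\rho=\inf_{v_1\in\mathcal M_1}\sup_{v_2\in\mathcal M_2}\rho^{v_1,v_2}(i)
=\sup_{v_2\in\mathcal M_2}\inf_{v_1\in\mathcal M_1}\rho^{v_1,v_2}(i),
\qquad i\in S.
\end{equation}
A pair $(v_1^*,v_2^*)$ is then a saddle point if
\begin{equation}\label{saddle}
\rho^{v_1^*,v_2}(i)\le\rho\le\rho^{v_1,v_2^*}(i)
\qquad\text{for all }i\in S,\ v_1\in\mathcal M_1,\ v_2\in\mathcal M_2.
\end{equation}
Since $\sup\inf\le\inf\sup$, the inequalities \eqref{saddle} imply \eqref{value}.

\subsection{Standard Facts}
We use only the following results from the literature.
\begin{itemize}
\item \emph{The minimax theorem} \cite{Fan}. A continuous function on
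$V_1\times V_2$ that is affine in each variable satisfies
$\min_{v_1}\max_{v_2}=\max_{v_2}\min_{v_1}$.
\item \emph{Tarski's theorem} \cite{Tarski}. An order-preserving map of a complete
lattice into itself has a fixed point.
\item \emph{Dynkin's formula} (see \cite[Appendix C]{GH}). For Markov strategies,
bounded $f:S\to\mathbb R$ and $\lambda\in\mathbb R$,
\begin{multline}\label{dynkin}
e^{-\lambda T}E_i^{v_1,v_2}[Z(T)f(Y(T))]\\
=f(i)+E_i^{v_1,v_2}\int_0^Te^{-\lambda t}Z(t)
\big(L_{v(t,Y(t))}f-\lambda f\big)(Y(t))\,dt.
\end{multline}
\end{itemize}

\section{Analysis of Ergodic Cost Criterion}

The following assumptions hold throughout this section.

\smallskip
\noindent{\bf (A1)} For some $b,\delta>0$, some finite $C\subset S$ and some
$W:S\to[1,\infty)$ with $\lim_{i\to\infty}W(i)=\infty$,
\[
\Pi_vW\le-2\delta W+bI_C\qquad\text{for all }v\in V.
\]
\noindent{\bf (A2)} The chain is irreducible under each pair of stationary
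strategies.

\smallskip
\noindent{\bf (A3)} $\|r\|_\infty<2\delta$.

\smallskip
\noindent
The first two are those of \cite[Theorem 4.4]{GKP}, and the third is weaker than
the condition $\|r\|_\infty<\delta/2$ imposed there. Enlarging $C$ if necessary,
we take it to be nonempty. Fix any reference state $i_0$. Let $B_W(S)$ be the
space of functions with $\|f\|_W=\sup_S|f|/W<\infty$. By (A1),
\begin{equation}\label{sum}
\sum_j|\pi_{ij}(v)|W(j)=\Pi_vW(i)+2|\pi_{ii}(v)|W(i)\le(b+2M)W(i),
\end{equation}
so $L_v$ is defined on $B_W(S)$. The HJI equation is
\begin{equation}\label{hji}
\rho\hat\psi(i)=\inf_{v_1\in V_1}\sup_{v_2\in V_2}L_{v_1,v_2}\hat\psi(i)
=\sup_{v_2\in V_2}\inf_{v_1\in V_1}L_{v_1,v_2}\hat\psi(i),\qquad i\in S.
\end{equation}
An outer minimizing (maximizing) selector is a stationary strategy that attains
the outer infimum (supremum) at every $i$.

Choose $p\in(0,1)$ with $\|r\|_\infty\le2p\delta$, and put $w=W^p$. Then
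$1\le w\le W$ and $w(i)/W(i)\to0$. By concavity,
$w(j)-w(i)\le pW(i)^{p-1}(W(j)-W(i))$, so $\Pi_vw\le-2p\delta w$ outside $C$.
Hence, for all $v\in V$,
\begin{equation}\label{drift}
L_vW\le bI_C\ \text{ on }S,\qquad L_vw\le0\ \text{ on }S\setminus C.
\end{equation}

We work with the uniformized operator
\[
Gf(i)=\inf_{v_1\in V_1}\sup_{v_2\in V_2}\Big[f(i)+\frac1ML_{v_1,v_2}f(i)\Big],
\qquad f\in B_W(S).
\]
Every $f(j)$ has a nonnegative coefficient in the bracket. Thus $G$ preserves
order, and $G(cf)=cGf$ for constants $c>0$. With $a=1+\|r\|_\infty/M$, we also
have
\begin{equation}\label{G}
1\le G1\le a\ \text{ on }S,\qquad Gw\le w\ \text{ on }S\setminus C.
\end{equation}
Let $K=\{f:0\le f\le w\}$. With pointwise convergence, $K$ is a compact metrizable
space.

\begin{lemma}\label{cont}
For each $i$, the map $(v,f)\mapsto L_vf(i)$ is continuous on $V\times K$, and the
map $f\mapsto Gf(i)$ is continuous on $K$.
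\end{lemma}

\begin{proof}
For $N\ge i$ and $(v,f)\in V\times K$, the bound \eqref{sum} gives
\[
0\le\sum_{j>N}\pi_{ij}(v)f(j)\le(b+2M)W(i)\sup_{j>N}\frac{w(j)}{W(j)},
\]
and the right side tends to $0$ as $N\to\infty$. So $L_vf(i)$ is a uniform limit
of continuous functions. It is uniformly continuous because $V\times K$ is
compact, and this gives the second claim.
\end{proof}

The next lemma solves the discounted equation, with a bound that does not depend
on the discount factor.

\begin{lemma}\label{discount}
For each $\beta\in(0,1)$ there are $g\in K$ and $\mu\in[1,a]$ such that
$G(g^\beta)=\mu g$ and $\max_Cg=1$.
\end{lemma}

\begin{proof}
Let $A=a^{1/(1-\beta)}$, so that $aA^\beta=A$. By \eqref{G}, the order-preserving
map $f\mapsto G(f^\beta)$ sends the complete lattice $[1,A]^S$ into itself. Let
$f$ be a fixed point, and put
\[
c=\max_Cf,\qquad g=f/c,\qquad\mu=c^{1-\beta}\in[1,a].
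\]
Then $G(g^\beta)=c^{-\beta}f=\mu g$ and $\max_Cg=1$.

The number $k=\sup_Sg/w$ is finite, since $g$ is bounded. Suppose that $k>1$. On
$C$ we have $g\le1\le k^\beta w$. Since $g^\beta\le k^\beta w^\beta\le k^\beta w$
on $S$, outside $C$ we have
\[
g\le\mu g=G(g^\beta)\le k^\beta Gw\le k^\beta w.
\]
Hence $k\le k^\beta$, a contradiction. So $k\le1$, that is, $g\in K$.
\end{proof}

\begin{theorem}\label{exist}
Assume (A1)--(A3). Then \eqref{hji} has a solution $(\rho,\hat\psi)$ with
$\rho\ge0$, $\hat\psi>0$, $\hat\psi(i_0)=1$ and $\hat\psi/w$ bounded. This solution
has an outer minimizing selector and an outer maximizing selector.
\end{theorem}

\begin{proof}
Take $\beta_n\uparrow1$, and let $(g_n,\mu_n)$ be given by Lemma \ref{discount}.
Along a subsequence, $(g_n,\mu_n)\to(\psi,\mu)$ in $K\times[1,a]$. The functions
$g_n^{\beta_n}$ also lie in $K$ and converge to $\psi$. Lemma \ref{cont} gives
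$G\psi=\mu\psi$, which is the first equality of \eqref{hji} for $\psi$, with
$\rho=M(\mu-1)\ge0$. Lemma \ref{cont} and the minimax theorem give the second
equality and a pair $v^*=(v_1^*,v_2^*)$ of outer selectors.

Since $C$ is finite, $\max_C\psi=1$. If $\psi(i)=0$, then
\[
\sum_{j\ne i}\pi_{ij}(v^*(i))\psi(j)=L_{v^*(i)}\psi(i)\le\rho\psi(i)=0,
\]
so $\psi$ vanishes at every state to which the chain can jump from $i$ under
$v^*$. By (A2), $\psi$ would vanish identically. Hence $\psi>0$, and we take
$\hat\psi=\psi/\psi(i_0)$.
\end{proof}

We now relate the equation to the cost.

\begin{lemma}\label{verify}
Let $(v_1,v_2)\in\mathcal M_1\times\mathcal M_2$, $i\in S$, $\lambda\in\mathbb R$
and $0\le f\in B_W(S)$.
\begin{itemize}
\item[(a)] If $f>0$, $\lambda\ge0$ and $L_{v(t,j)}f(j)\le\lambda f(j)$ for all
$t,j$, then $\rho^{v_1,v_2}(i)\le\lambda$.
\item[(b)] If $f(i)>0$ and $L_{v(t,j)}f(j)\ge\lambda f(j)$ for all $t,j$, then
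$\rho^{v_1,v_2}(i)\ge\lambda$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $m_t(h)=E_i^{v_1,v_2}[Z(t)h(Y(t))]$. We first check that \eqref{dynkin}
holds for every nonnegative $h\in B_W(S)$. We have $\Pi_v(W\wedge n)\le b$,
because the left side is at most $0$ where $W\ge n$ and at most $\Pi_vW$
elsewhere. Apply \eqref{dynkin} to $W\wedge n$ with $\|r\|_\infty$ in place of
$\lambda$, and let $n\to\infty$. This gives
$m_t(W)\le e^{\|r\|_\infty t}(W(i)+bt)$. By this bound and \eqref{sum}, dominated
convergence carries \eqref{dynkin} from $h\wedge n$ to $h$.

In particular, \eqref{dynkin} applies to $W$, and \eqref{drift} yields
\begin{equation}\label{key}
m_T(W)\le W(i)+b\int_0^Tm_t(I_C)\,dt.
\end{equation}

(a) By \eqref{dynkin}, $m_t(f)\le e^{\lambda t}f(i)$. Also $I_C\le cf$, where
$c=1/\min_Cf$. So \eqref{key} gives
\[
m_T(1)\le m_T(W)\le W(i)+bcf(i)\,Te^{\lambda T}.
\]

(b) Since $r\ge0$, we have $1\le m_T(1)$ and $m_t(I_C)\le m_T(1)$ for $t\le T$. So
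\eqref{dynkin} and \eqref{key} give
\[
e^{\lambda T}f(i)\le m_T(f)\le\|f\|_W\,m_T(W)\le\|f\|_W\,(W(i)+bT)\,m_T(1).
\]

In each case take logarithms, divide by $T$ and let $T\to\infty$.
\end{proof}

The main theorem follows at once.

\begin{theorem}\label{main}
Assume (A1)--(A3), and let $(\rho,\hat\psi)$ be as in Theorem \ref{exist}. Then
$\rho$ is the value of the game for every initial state. Any outer minimizing
selector $v_1^*$ and any outer maximizing selector $v_2^*$ of \eqref{hji} form a
stationary saddle point.
\end{theorem}

\begin{proof}
By the definition of the selectors,
\[
L_{v_1^*(j),v_2}\hat\psi(j)\le\rho\hat\psi(j)\le L_{v_1,v_2^*(j)}\hat\psi(j),
\qquad j\in S,\ (v_1,v_2)\in V.
\]
Apply Lemma \ref{verify} with $f=\hat\psi$ and $\lambda=\rho$. Part (a) gives the
left inequality of \eqref{saddle}, and part (b) gives the right one. These imply
\eqref{value}.
\end{proof}

The theorem in \cite{GKP} is phrased in terms of the solution obtained in that
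paper, which is nonnegative, lies in $B_W(S)$ and equals $1$ at $i_0$. The
following supplement shows that there is only one such solution. Thus Theorem
\ref{main} applies to it, however it was constructed.

\begin{theorem}\label{unique}
Assume (A1)--(A3). If $(\lambda,\phi)$ solves \eqref{hji}, with
$0\le\phi\in B_W(S)$ and $\phi(i_0)=1$, then $(\lambda,\phi)=(\rho,\hat\psi)$.
\end{theorem}

\begin{proof}
Let $\epsilon>0$. For each $j$ choose $v_2'(j)\in V_2$ such that
$\inf_{v_1}L_{v_1,v_2'(j)}\phi(j)\ge(\lambda-\epsilon)\phi(j)$. This is possible by
\eqref{hji} if $\phi(j)>0$, and any choice works if $\phi(j)=0$. Lemma
\ref{verify}(b) and Theorem \ref{main} give
$\lambda-\epsilon\le\rho^{v_1^*,v_2'}(i_0)\le\rho$. Hence $\lambda\le\rho$.

Since $\phi\ge0$, the map $v\mapsto L_v\phi(j)$ is lower semicontinuous, so $\phi$
has an outer minimizing selector $v_1'$. Write
$Lf(j)=L_{v_1'(j),v_2^*(j)}f(j)$. Then $L\phi\le\rho\phi$ and
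$L\hat\psi\ge\rho\hat\psi$. Put $c=\min_C\phi/\hat\psi$ and $g=\phi-c\hat\psi$, so
that $Lg\le\rho g$ and $\min_Cg=0$.

Suppose that $g$ is negative somewhere. We have $g/W\ge-c\hat\psi/W$, and the
right side tends to $0$ at infinity. So $g/W$ attains a minimum $-\eta<0$ at some
$j\notin C$. The function $g+\eta W$ is nonnegative and vanishes at $j$, whence
\[
0\le L(g+\eta W)(j)\le\rho g(j)+\eta(\|r\|_\infty-2\delta)W(j)<0.
\]
This contradiction shows that $g\ge0$. As $g$ has a zero and $Lg\le\rho g$,
irreducibility gives $g\equiv0$, exactly as in the proof of Theorem \ref{exist}.
Evaluating at $i_0$ gives $c=1$. So $\phi=\hat\psi$ and $\lambda=\rho$.
\end{proof}

\section{Conclusions}

We have obtained the value and a stationary saddle point of the ergodic game from
two estimates, the bound $g\le w$ in Lemma \ref{discount} and the inequality
\eqref{key}. For a general risk-sensitive parameter $\theta>0$, apply the results
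to the cost $\theta r$. The small cost condition becomes
$\theta\|r\|_\infty<2\delta$, and the value is the resulting eigenvalue divided by
$\theta$. The estimates in Lemma \ref{verify} hold for every $T$, so Theorem
\ref{main} remains true when the cost is defined with $\liminf$ in place of
$\limsup$. The method uses the boundedness of the rates, in particular to make $G$
order-preserving, and so it does not replace \cite{GGPP} for unbounded rates.

\end{document}
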